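\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Next}{N^{\mathrm{ext}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Metric-Entropy-Optimal Approximation of Nonlinear Dynamical Systems through Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Pan, Hutter, and B\"olcskei: recurrent neural networks (RNNs) are metric-entropy optimal for exponentially and for polynomially Lipschitz fading-memory systems. We approximate the output of a system by counting the levels it exceeds. This replaces interpolation by a comparison of indicator functions, and needs neither a partition of unity nor networks computing maxima. The resulting RNNs are explicit, have depth five at every accuracy, and are quantized by construction. A matching lower bound follows from distance functions. The order, type, and generalized dimension of both classes are obtained along the way.
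\end{abstract}

\section{Introduction}\label{sec:intro}

Metric entropy measures how many bits are needed to describe the members of a class to within an error $\epsilon$. For many classical function classes, quantized rectified linear unit (ReLU) networks provide descriptions whose length scales at this best possible rate \cite{BGKP,EPGB}. Pan, Hutter, and B\"olcskei \cite{PHB} proved that recurrent neural networks (RNNs) do the same for two much larger classes, the exponentially and the polynomially Lipschitz fading-memory (ELFM and PLFM) systems. Their proof interpolates the system on a lattice. It shows that the translates of a spike function form a partition of unity, builds the spike from trees of maximum gates, assembles these through a calculus of networks, and repeats the error analysis after quantizing the weights. The metric entropy is bounded from above separately, by encoding lattice values along a Hamiltonian path.

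Here we prove the same theorem without these steps. Interpolation requires bump functions that add up to one, since the weight of each sample matters. To decide whether a function $g$ exceeds a given level, much less is needed. We add up crude bumps over all cells on which $g$ reaches that level, and clip the sum at one. The clipping makes the overlap of the bumps irrelevant, in every dimension. Summing over the levels then recovers $g$. The entire error analysis is the two-sided inequality \eqref{eq:sandwich} below. Moreover, $g$ only determines which edges the network has, so none of its values has to be stored as a weight.

The main results, Theorems \ref{th:elfm} and \ref{th:plfm}, are \cite[Theorems 6.2 and 6.3]{PHB} together with the entropy computations \cite[Lemmata 4.3 and 4.6]{PHB}. We also recover the RNN approximation theorem \cite[Theorem 5.3]{PHB} for arbitrary memory decay, with a smaller connectivity bound and with constant depth. Only definitions are taken from \cite{PHB}, and no outside approximation or entropy result is used.

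\textit{Related work.}
Boyd and Chua \cite{BC} formalized fading memory and approximated discrete-time fading-memory systems by a delay line followed by a static nonlinearity. This architecture is used in \cite{PHB} and here as well; see also \cite{HR}. Metric-entropy optimality of RNNs for linear systems is due to \cite{HGB}.

The idea of building a network from the level sets of a Lipschitz function goes back at least to Williamson \cite{Wil}, who considered functions on a finite-dimensional cube and compared the resulting number of bits with their metric entropy. ReLU approximations of indicator functions of cubes are standard; see, e.g., \cite{LY}. Our contribution is to combine these devices into a quantized ReLU construction whose size remains optimal when the dimension grows with the accuracy. Other constructions for Lipschitz functions use simplicial spikes \cite{Yar,PHB} or McShane--Whitney envelopes \cite{HGK}; both need subnetworks for maxima of many variables.

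Bounding the entropy of a Lipschitz class from below through a separated subset of its domain is due to Kolmogorov and Tikhomirov \cite{KT}; see also \cite[Proposition 3.2]{Lan}. We use the same grid as \cite{PHB}, but replace the signed bumps there by the classical map from a set to its distance function.

\textit{Organization of the paper.}
Section \ref{sec:setup} fixes the setting. Section \ref{sec:lower} bounds the metric entropy from below by the size of a grid, and Section \ref{sec:grid} evaluates this size for ELFM and PLFM systems. Section \ref{sec:rnn} contains the level-set construction. The two bounds are matched in Section \ref{sec:opt}.

\textit{Notation.}
We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The index $\ell$ always lies in $\N_0$. Logarithms are to base $2$, $\log^{(n)}$ is the $n$-th iterate of $\log$, and $\log^n$ is its $n$-th power. The ReLU function $\rho(y)=\max\{0,y\}$ acts on vectors entrywise, and $\ind{\cdot}$ is the indicator of a condition. The symbols $\cO$ and $\Theta$ refer to $\epsilon\to0$. Their constants, and the meaning of ``small $\epsilon$'', may depend on the fixed parameters $D$, $w$, and $\theta$ below, but never on the system being approximated.

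\section{Problem setup and metric-entropy optimality}\label{sec:setup}

The definitions in this section are those of \cite[Section 2 and Appendix A]{PHB}.

\subsection{ReLU networks and their encoding}

\begin{definition}[ReLU network]
A ReLU network of depth $J$ is a map $\Psi=W_J\circ\rho\circ\cdots\circ\rho\circ W_1$ with affine $W_1,\dots,W_J$. Its weights are the non-zero entries of the matrices and bias vectors of the $W_j$, and its connectivity $\mathcal M(\Psi)$ is the number of these entries. For $m\in\N$ and $\epsilon\in(0,1/2)$, the network is $(m,\epsilon)$-quantized if all weights lie in $2^{-m\lceil\log(\epsilon^{-1})\rceil}\Z\cap[-\epsilon^{-m},\epsilon^{-m}]$.
\end{definition}

\begin{definition}[RNN]
Let $d\ge2$, and let $\Psi:\R^d\to\R^d$ be a ReLU network of depth at least $2$. The RNN $\mathcal R_\Psi$ maps the scalar sequence $(x[t])_{t\ge0}$ to the scalar sequence $(y[t])_{t\ge0}$ determined by
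\[
(y[t],h[t])=\Psi(x[t],h[t-1]),\qquad h[-1]=0\in\R^{d-1}.
\]
\end{definition}

The \emph{canonical RNN decoder} returns $\mathcal R_\Psi$ from the following description of an $(m,\epsilon)$-quantized network $\Psi$. Put $M=\mathcal M(\Psi)$ and $r=m\lceil\log(\epsilon^{-1})\rceil$, and suppose that the depth and all layer dimensions are at most $M$. The bitstring contains $M$ and $r$ in unary, $M+2$ fields of $\lceil\log M\rceil$ bits for the depth and the layer dimensions, three such fields for the position of each weight, and $2r+1$ bits for its value. Its length is therefore at most
\begin{equation}\label{eq:bits}
C_0M\bigl(\log M+m\log(\epsilon^{-1})\bigr),
\end{equation}
with an absolute constant $C_0$.\footnote{A bounded number of extra bits per weight, such as a flag distinguishing biases from diagonal matrix entries, only affects $C_0$.}

\subsection{Metric-entropy optimality}

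Let $\mathcal C$ be a compact subset of a metric space $\mathcal X$. The exterior covering number $\Next(\epsilon)$ is the least number of closed $\epsilon$-balls, with centers in $\mathcal X$, that cover $\mathcal C$. A decoder is a map from finite bitstrings to $\mathcal X$. We call $\mathcal C$ \emph{representable} by a decoder if each of its elements can be approximated arbitrarily well by decoded strings. We then write $L(\epsilon)$ for the least $L\in\N$ such that strings of length at most $L$ achieve error at most $\epsilon$ on all of $\mathcal C$. There are fewer than $2^{L+1}$ such strings, so
\begin{equation}\label{eq:count}
\log\Next(\epsilon)\le L(\epsilon)+1.
\end{equation}

\begin{definition}\label{def:opt}
The set $\mathcal C$ has order $\kappa\in\N$, type $\lambda\in\N$, and generalized dimension $\mathfrak d\in(0,\infty)$ if
\[
\limsup_{\epsilon\to0}\frac{\log^{(\kappa+1)}\Next(\epsilon)}{\log^\lambda(\epsilon^{-1})}=\mathfrak d.
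\]
It is optimally representable by a decoder if it is representable by that decoder and, in addition,
\[
\limsup_{\epsilon\to0}\frac{\log^{(\kappa)}L(\epsilon)}{\log^\lambda(\epsilon^{-1})}=\mathfrak d.
\]
\end{definition}

\subsection{Lipschitz fading-memory systems}

Fix $D>0$. Let $\mathcal S=[-D,D]^{\Z}$, and let $\mathcal S_+$ consist of the signals in $\mathcal S$ that vanish at negative times. A \emph{weight sequence} is a non-increasing sequence $w:\N_0\to(0,1]$ with limit $0$.

\begin{definition}
The class $\cG(w)$ of Lipschitz fading-memory (LFM) systems consists of the causal, time-invariant maps $G:\mathcal S\to\R^\Z$ with $G0=0$ and
\begin{equation}\label{eq:lfm}
|(Gx)[t]-(Gx')[t]|\le\sup_{\ell\ge0}w[\ell]\,|x[t-\ell]-x'[t-\ell]|
\end{equation}
for all $x,x'\in\mathcal S$ and $t\in\Z$.
\end{definition}

Distances between systems, including RNNs, are measured by
\[
\|G-G'\|_*=\sup_{x\in\mathcal S_+}\,\sup_{t\ge0}|(Gx)[t]-(G'x)[t]|.
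\]
From now on, $\Next(\epsilon)$ and $L(\epsilon)$ refer to $\cG(w)$, this distance, and the canonical RNN decoder.

The \emph{history} of $x\in\mathcal S$ at time $t$ is $x^{(t)}=(x[t],x[t-1],\dots)$. It lies in $\cZ=[-D,D]^{\N_0}$, on which we use the norm $\|z\|_w=\sup_\ell w[\ell]|z_\ell|$.

\begin{lemma}\label{lm:history}
The elements of $\cG(w)$ are exactly the maps $(Gx)[t]=g(x^{(t)})$, where $g:\cZ\to\R$ is $1$-Lipschitz with respect to $\|\cdot\|_w$ and $g(0)=0$.
\end{lemma}
\begin{proof}
Causality makes $(Gx)[t]$ a function of $x^{(t)}$, and time-invariance makes this function the same for all $t$. Conversely, every map of this form is causal and time-invariant. For such a map, \eqref{eq:lfm} and $G0=0$ are the two stated conditions on $g$.
\end{proof}

Since $(\cZ,\|\cdot\|_w)$ is compact, so is $\cG(w)$, by the Arzel\`a--Ascoli theorem.

\section{A lower bound on the metric entropy of LFM systems}\label{sec:lower}

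For $0<\epsilon<Dw[0]$, define the memory length and the grid size
\[
d(\epsilon)=\min\{\ell: Dw[\ell]\le\epsilon\},\qquad
P(\epsilon)=\prod_{\ell<d(\epsilon)}\left\lceil\frac{Dw[\ell]}{\epsilon}\right\rceil.
\]
As $w$ is positive, $d(\epsilon)\to\infty$ for $\epsilon\to0$. Bounding each factor gives
\begin{equation}\label{eq:crude}
d(\epsilon)\le\log P(\epsilon)\le d(\epsilon)\log\lceil D/\epsilon\rceil.
\end{equation}

\begin{lemma}\label{lm:lower}
For $0<\epsilon<Dw[0]$, we have $\log\Next(\epsilon)\ge P(\epsilon)-1$.
\end{lemma}
\begin{proof}
For each $\ell<d(\epsilon)$, take $\lceil Dw[\ell]/\epsilon\rceil$ equally spaced points in $[-D,D]$, including both endpoints. Their spacing exceeds $2\epsilon/w[\ell]$. The product of these sets, padded with zeros, is a set $\Gamma\subset\cZ$ of $P(\epsilon)$ points at mutual distances greater than $2\epsilon$.

Fix $v^*\in\Gamma$ of least norm. For each of the $2^{P(\epsilon)-1}$ sets $A\subset\Gamma$ containing $v^*$, put
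\[
g_A(z)=\min_{v\in A}\|z-v\|_w-\|v^*\|_w.
\]
This function is $1$-Lipschitz and vanishes at $0$, so it defines a system $G_A\in\cG(w)$. If $v\in A\setminus B$, then $g_B(v)-g_A(v)>2\epsilon$. Since $v$ is the history at time $d(\epsilon)-1$ of a signal in $\mathcal S_+$, it follows that $\|G_A-G_B\|_*>2\epsilon$. Hence no closed $\epsilon$-ball contains two of these systems.
\end{proof}

\section{Grid sizes for ELFM and PLFM systems}\label{sec:grid}

\begin{definition}
The systems in $\cG(w)$ are called ELFM if $w[\ell]=ae^{-b\ell}$ with $a\in(0,1]$ and $b>0$. They are called PLFM if $w[\ell]=q(1+\ell)^{-p}$ with $q\in(0,1]$ and $p>0$.
\end{definition}

\begin{lemma}\label{lm:grid}
In the PLFM case, $d(\epsilon)=\Theta(\epsilon^{-1/p})$. In the ELFM case, $d(\epsilon)=\cO(\log(\epsilon^{-1}))$ and
\[
\log P(\epsilon)=\frac{\log^2(\epsilon^{-1})}{2b\log(e)}+\cO(\log(\epsilon^{-1})).
\]
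\end{lemma}
\begin{proof}
In the PLFM case, $d(\epsilon)=\lceil(qD/\epsilon)^{1/p}\rceil-1$. In the ELFM case, put $u=\log(aD/\epsilon)$ and $c=b\log(e)$. Then $\log(Dw[\ell]/\epsilon)=u-c\ell$ and $d(\epsilon)=\lceil u/c\rceil$. Rounding up a number greater than $1$ at most doubles it, so
\[
\log P(\epsilon)=\sum_{\ell<\lceil u/c\rceil}(u-c\ell)+\cO(u)=\frac{u^2}{2c}+\cO(u).\qedhere
\]
\end{proof}

\section{Approximating LFM systems by counting levels}\label{sec:rnn}

\subsection{Approximating a function of the history}\label{sec:levels}

Fix a resolution $\delta\in(0,Dw[0])$ and a level spacing $\eta>0$. Put $d=d(\delta)$ and $K=\lceil2D/\eta\rceil$, and choose any numbers $\gamma_\ell\ge w[\ell]/\delta$, for $\ell<d$. We divide $\cZ$ into finitely many cells by assigning to $z$ the index
\[
\nu(z)=(\lfloor\gamma_\ell z_\ell\rfloor)_{\ell<d}\in\Z^d.
\]
With each index $n$ in $\Lambda=\nu(\cZ)$ we associate the bump
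\begin{equation}\label{eq:bump}
\beta_n(z)=\rho\Bigl(1-\sum_{\ell<d}\bigl[\rho(n_\ell-\gamma_\ell z_\ell)+\rho(\gamma_\ell z_\ell-n_\ell-1)\bigr]\Bigr).
\end{equation}
The square bracket is the distance from $\gamma_\ell z_\ell$ to $[n_\ell,n_\ell+1]$. For $z,z'\in\cZ$, we therefore have
\begin{equation}\label{eq:two}
\beta_{\nu(z)}(z)=1,\qquad\text{and}\qquad\beta_{\nu(z')}(z)>0\ \Longrightarrow\ \|z-z'\|_w\le2\delta.
\end{equation}
Indeed, for $\ell<d$, positivity forces $\gamma_\ell|z_\ell-z'_\ell|<2$, and hence $w[\ell]|z_\ell-z'_\ell|<2\delta$. For $\ell\ge d$, we have $w[\ell]|z_\ell-z'_\ell|\le2Dw[\ell]\le2\delta$ in any case.

\begin{lemma}\label{lm:levels}
Let $g:\cZ\to\R$ be $1$-Lipschitz with $g(0)=0$. For $k\in\Z$, let
\[
\Lambda_k=\{\nu(z):z\in\cZ,\ g(z)-\delta\ge k\eta\},\qquad
H_k=\min\Bigl\{1,\sum_{n\in\Lambda_k}\beta_n\Bigr\}.
\]
Then the function
\[
F=\eta\Bigl(-K+\sum_{-K<k\le K}H_k\Bigr)
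\]
satisfies $|F(z)-g(z)|\le\delta+\eta$ for all $z\in\cZ$.
\end{lemma}
\begin{proof}
If $g(z)-\delta\ge k\eta$, then $\nu(z)\in\Lambda_k$, so $H_k(z)=1$ by \eqref{eq:two}. If $H_k(z)>0$, then \eqref{eq:two} provides a $z'$ with $g(z')-\delta\ge k\eta$ and $\|z-z'\|_w\le2\delta$, so $g(z)+\delta\ge k\eta$. As $0\le H_k\le1$, this proves
\begin{equation}\label{eq:sandwich}
\ind{g(z)-\delta\ge k\eta}\le H_k(z)\le\ind{g(z)+\delta\ge k\eta}.
\end{equation}
We have $|g(z)\pm\delta|\le2D\le K\eta$. Summing \eqref{eq:sandwich} over $-K<k\le K$ thus gives
\[
\eta\left\lfloor\frac{g(z)-\delta}{\eta}\right\rfloor\le F(z)\le\eta\left\lfloor\frac{g(z)+\delta}{\eta}\right\rfloor.\qedhere
\]
\end{proof}

\subsection{Realization by an RNN}

The formula for $F$ can be read as a ReLU network. It remains to attach a delay line and count the weights. The main results only use the case $\theta=1/2$ of the next theorem.

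\begin{theorem}\label{th:rnn}
Let $w$ be a weight sequence and $\theta\in(0,1)$. For all small $\epsilon$, the following holds with $\delta=\theta\epsilon$ and $d=d(\delta)$. For every $G\in\cG(w)$, there is a $(2,\epsilon)$-quantized ReLU network $\Psi:\R^d\to\R^d$ of depth $5$ such that $\|\mathcal R_\Psi-G\|_*\le\epsilon$ and
\[
\mathcal M(\Psi)\le8dQ,\qquad\text{where}\quad Q=\prod_{\ell<d}\Bigl(\frac{2Dw[\ell]}{\delta}+3\Bigr).
\]
The depth and the layer dimensions of $\Psi$ are at most $\mathcal M(\Psi)$.
\end{theorem}
\begin{proof}
Let $\eta$ be the largest integer power of $2$ not exceeding $\epsilon-\delta$, and let $\gamma_\ell$ be $w[\ell]/\delta$ rounded up to a multiple of $\eta$. For small $\epsilon$, we have $d\ge3$ and $\epsilon^2\le\eta\le\min\{1,1/(2D)\}$. Take $g$ from Lemma \ref{lm:history} and $F$ from Lemma \ref{lm:levels}. Then $|F-g|\le\epsilon$, and $F$ depends on $z_0,\dots,z_{d-1}$ only.

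\textit{Step 1: The recurrence.} Define
\[
\Psi(z_0,\dots,z_{d-1})=(F(z),z_0,\dots,z_{d-2}).
\]
For $x\in\mathcal S_+$, the identity $h[t]=(x[t],\dots,x[t-d+2])$ holds at $t=-1$ and is preserved by $\Psi$. The output at time $t$ is therefore $F(x^{(t)})$, which is within $\epsilon$ of $g(x^{(t)})=(Gx)[t]$.

\textit{Step 2: The layers.} The sets $\Lambda_k$ decrease with $k$, and $\Lambda_{K+1}$ is empty. Since the bumps are non-negative, the following layers compute $F$. Here $n\in\Lambda$, $\ell<d$, and $-K<j,k\le K$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|l|}
\hline
Layer & Outputs & Weights (at most)\\ \hline
1 & $\rho(n_\ell-\gamma_\ell z_\ell)$ and $\rho(\gamma_\ell z_\ell-n_\ell-1)$ & $4d|\Lambda|$\\
2 & $\beta_n$, by \eqref{eq:bump} & $(2d+1)|\Lambda|$\\
3 & $S_j=\rho\bigl(\sum_{n\in\Lambda_j\setminus\Lambda_{j+1}}\beta_n\bigr)$ & $|\Lambda|$\\
4 & $1-H_k=\rho\bigl(1-\sum_{j\ge k}S_j\bigr)$ & $2K(2K+1)$\\
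5 & $F=K\eta-\eta\sum_k(1-H_k)$ & $2K+1$\\ \hline
\end{tabular}
\end{center}
For each remaining output $z_\ell$, compute $\rho(z_\ell)$ and $\rho(-z_\ell)$ in layer 1, copy them through layers 2--4, and subtract them in layer 5. This takes $10(d-1)$ further weights. Every node, including the inputs, has an incoming or outgoing weight, and every layer has a weight. This proves the last assertion of the theorem.

\textit{Step 3: The weights.} All weights are among $\pm1$, $\pm\gamma_\ell$, $n_\ell$, $-n_\ell-1$, $-\eta$, and $K\eta$. These numbers are $\cO(\epsilon^{-1})$ in magnitude and are multiples of $\eta$. Being a power of $2$ with $\eta\ge\epsilon^2$, the number $\eta$ is itself a multiple of $2^{-2\lceil\log(\epsilon^{-1})\rceil}$. Thus $\Psi$ is $(2,\epsilon)$-quantized for small $\epsilon$.

The $\ell$-th coordinate of $\nu$ takes at most $2D\gamma_\ell+2\le2Dw[\ell]/\delta+3$ values, so $|\Lambda|\le Q$. Moreover, $K=\cO(\epsilon^{-1})$ and $Q\ge(2Dw[2]/\epsilon)^3$, so $Q\ge\max\{10,(2K+1)^2\}$ for small $\epsilon$. Altogether,
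\[
\mathcal M(\Psi)\le(6d+2)|\Lambda|+(2K+1)^2+10d\le(7d+3)Q\le8dQ.\qedhere
\]
\end{proof}

\begin{remark}
For $\theta=s/(s+1)$, our $d$ equals $T+1$ in the notation of \cite[Theorem 5.3]{PHB}. Theorem \ref{th:rnn} thus implies that result, with the factor $(T+1)^2$ in the connectivity bound reduced to $T+1$, and with depth $5$ in place of $\lceil\log(T+2)\rceil+6$.
\end{remark}

\section{Metric-entropy optimality for ELFM and PLFM systems}\label{sec:opt}

The decoded RNNs themselves cover $\cG(w)$. We can therefore estimate the metric entropy and the description length together.

\begin{corollary}\label{cor:both}
For every weight sequence $w$, the class $\cG(w)$ is representable by the canonical RNN decoder. If $X(\epsilon)$ denotes either $\log\Next(\epsilon)$ or $L(\epsilon)$, then, for small $\epsilon$,
\begin{equation}\label{eq:both}
\tfrac12P(\epsilon)\le X(\epsilon)\le6^{d(\epsilon/2)}P(\epsilon/2)\log(\epsilon^{-1}).
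\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:rnn} with $\theta=1/2$, so that $\delta=\epsilon/2$ and $d=d(\epsilon/2)$. This gives representability. As $Dw[\ell]/\delta>1$ for $\ell<d$, the connectivity is at most $M=8d\,5^dP(\epsilon/2)$, and $\log M=\cO(d\log(\epsilon^{-1}))$ by \eqref{eq:crude}. Lemma \ref{lm:lower}, \eqref{eq:count}, and \eqref{eq:bits} now yield
\[
P(\epsilon)-1\le\log\Next(\epsilon)\le L(\epsilon)+1=\cO\bigl(d^2\,5^dP(\epsilon/2)\log(\epsilon^{-1})\bigr).
\]
Since $d$ and $P(\epsilon)$ tend to infinity, \eqref{eq:both} follows.
\end{proof}

\subsection{ELFM systems}

\begin{theorem}\label{th:elfm}
Let $w[\ell]=ae^{-b\ell}$ with $a\in(0,1]$ and $b>0$. Then $\cG(w)$ has order $1$, type $2$, and generalized dimension $1/(2b\log(e))$, and it is optimally representable by the canonical RNN decoder.
\end{theorem}
\begin{proof}
Take logarithms in \eqref{eq:both}, and apply Lemma \ref{lm:grid} at $\epsilon$ and at $\epsilon/2$. For both choices of $X$, we obtain
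\[
\log X(\epsilon)=\frac{\log^2(\epsilon^{-1})}{2b\log(e)}+\cO(\log(\epsilon^{-1})).
\]
Division by $\log^2(\epsilon^{-1})$ gives the two conditions of Definition \ref{def:opt}.
\end{proof}

\subsection{PLFM systems}

\begin{theorem}\label{th:plfm}
Let $w[\ell]=q(1+\ell)^{-p}$ with $q\in(0,1]$ and $p>0$. Then $\cG(w)$ has order $2$, type $1$, and generalized dimension $1/p$, and it is optimally representable by the canonical RNN decoder.
\end{theorem}
\begin{proof}
By \eqref{eq:both} and \eqref{eq:crude}, both choices of $X$ satisfy
\[
d(\epsilon)-1\le\log X(\epsilon)=\cO\bigl(d(\epsilon/2)\log(\epsilon^{-1})\bigr).
\]
Since $d(\epsilon)=\Theta(\epsilon^{-1/p})$ by Lemma \ref{lm:grid}, it follows that
\[
\log^{(2)}X(\epsilon)=\frac1p\log(\epsilon^{-1})+\cO\bigl(\log^{(2)}(\epsilon^{-1})\bigr).
\]
Division by $\log(\epsilon^{-1})$ gives the two conditions of Definition \ref{def:opt}.
\end{proof}

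\section{Conclusion}

Both bounds come down to subsets of a finite grid. Distance functions to such subsets supply many well-separated systems, and a nested family of such subsets describes any given system to within $\epsilon$. A ReLU network can read this description using only the two properties \eqref{eq:two} of its bumps. As a consequence, metric-entropy optimality for ELFM and PLFM systems is already attained by RNNs of depth five, in which the system enters through a single matrix of zeros and ones, that of layer 3.

\appendix
\section{The entropy upper bound for general weight sequences}

This appendix is not needed for the main results. For arbitrary $w$, \cite[Theorem 3.12]{PHB} gives a two-sided entropy estimate whose lower half is Lemma \ref{lm:lower}. Its upper half also follows from Lemma \ref{lm:levels}, by counting increments as in \cite{KT,PHB}.

\begin{lemma}
For $0<\epsilon<4Dw[0]$,
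\[
\log\Next(\epsilon)\le\log(3)\prod_{\ell<d(\epsilon/4)}\Bigl(2\Bigl\lceil\frac{4Dw[\ell]}{\epsilon}\Bigr\rceil+1\Bigr).
\]
\end{lemma}
\begin{proof}
In Section \ref{sec:levels}, take $\delta=\epsilon/4$, $\eta=2\delta$, and $\gamma_\ell=w[\ell]/\delta$. Then $\Lambda$ is a box in $\Z^d$ whose cardinality is at most the displayed product. By Lemma \ref{lm:levels}, each system in $\cG(w)$ is within $\epsilon$ of a system $x\mapsto(F(x^{(t)}))_{t\in\Z}$, and $F$ is determined by the integers
\[
c_n=\max\{k:n\in\Lambda_k\}=\max_{z:\,\nu(z)=n}\lfloor(g(z)-\delta)/\eta\rfloor,\qquad n\in\Lambda.
\]
If $\nu(z)=0$, then $\|z\|_w\le\delta$, so $c_0\in\{-1,0\}$. Histories whose indices $n,n'$ are lattice neighbors are at distance at most $2\delta=\eta$, so $|c_n-c_{n'}|\le1$. Since $\Lambda$ is connected, there are at most $3^{|\Lambda|}$ possibilities for $(c_n)_{n\in\Lambda}$.
\end{proof}

\end{document}
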